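# Enforcing Bounds Arc Consistency in Polynomial Time on Temporal Weighted CSPs with Integer Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds arc consistency (BAC) and its strengthening BAC$^\varnothing$ filter weighted CSPs in a space independent of the domain size $d$. In the worst case, their enforcing algorithms still need a time at least linear in $d$, which is exponential when domain bounds are written in binary. We ask whether this can be avoided on *temporal* networks, whose cost functions are explicitly listed piecewise linear functions, with integer coefficients, of one variable or of the difference of two variables. We first show that deciding whether either closure is nonempty is NP-complete, even if every cost function has the form $\max\{x_i-x_j+c,0\}$. Our main result is that BAC$^\varnothing$ can nevertheless be enforced on every temporal network in time polynomial in the binary input size. The algorithm either proves that there is no solution or returns an equivalent BAC$^\varnothing$ network, whose domains and lower bound are at least as tight as those of the closure. It assumes neither convexity nor any structure of the constraint graph. For piecewise constant costs, it can be made strongly polynomial. Enforcing becomes NP-hard if rounded fractional slopes, or arbitrary coefficients on the two variables, are allowed.

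## 1. Introduction

Branch-and-bound solvers for the Weighted Constraint Satisfaction Problem (WCSP) rely on local consistencies to prune values and to build lower bounds. Most of these consistencies store one cost per value, which rules them out when the values are dates or positions in a genome. For such problems, Zytnicki, Gaspin, de Givry, and Schiex (2009) introduced BAC and BAC$^\varnothing$. Both need a space independent of $d$, and both have a unique closure.

Time, however, still depends on $d$, because bounds are deleted one by one. The best bound given by Zytnicki et al. is $O(n^2d)$ for $n$ variables. It applies in particular to the *ramp* $\max\{x_i-x_j+c,0\}$, with which they express preferred distances. In the crisp case, the slow propagation of difference constraints has a classical remedy: a shortest path algorithm reaches the same fixpoint in a number of operations independent of $d$ (Dechter, Meiri, & Pearl, 1991; Kletzander, Dekker, Schutt, & Stuckey, 2026). Is there such a remedy for soft difference constraints?

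The answer depends on what is requested. The closure itself is NP-hard to compute, already on ramps (Section 3). But a solver does not need this particular network. Any equivalent network that satisfies BAC$^\varnothing$ prunes at least as much.

We show that such a network can be found in polynomial time whenever the cost functions are integer piecewise linear functions of single variables or of differences. This class includes hard and soft precedences, disjunctions and trapezoidal distance preferences with integer slopes. It also includes graph coloring, so solving the network is not an option. To our knowledge, no earlier enforcing algorithm for this class is polynomial in $\log d$.

The algorithm rests on two ideas. First, a simple cycle enters each variable at most once. Repeatedly relaxing violated cycles therefore turns a budget on the total cost into the same budget at every variable. This suffices for piecewise constant costs (Section 4). Second, in a given solution, at most two of the $2n$ bounds can use almost all of the budget. These two are handled exactly, by integer programming in the plane, and the others tolerate rounding (Section 5). Section 6 shows that two restrictions defining the class cannot be dropped.

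## 2. Definitions and Notations

This section defines the networks we consider and separates two tasks: computing a closure and enforcing a consistency.

### 2.1 Temporal Networks

A weighted constraint network (WCN) has variables $x_1,\dots,x_n$, a maximum cost $k$, a constant cost $w_\varnothing$ and $e\ge1$ other cost functions with distinct scopes. Costs are integers in $[0,k]$, and any larger value is read as $k$. We put $K=k-1-w_\varnothing$. A *solution* is an assignment on which the $e$ cost functions sum to at most $K$. We assume that $k$ is finite, since an infinite $k$ can be replaced by any integer exceeding $w_\varnothing$ plus the sum of the largest finite costs. All intervals are integer intervals and all numbers are written in binary.

**Definition 2.1** *A WCN is temporal iff its domains are intervals and every cost function other than $w_\varnothing$ has the form $\varphi_i(x_i)$ or $\varphi_{ij}(x_i-x_j)$. Each function $\varphi$ is given by a list of pieces. These are intervals partitioning the range of its argument, on each of which $\varphi(t)=\alpha t+\beta$ for given integers $\alpha,\beta$.*

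We denote by $P$ the total number of pieces and write $\varphi_{ji}(t)=\varphi_{ij}(-t)$. A unary function is turned into a binary one by giving it its own *fixed variable*, with domain $\{0\}$. This has no effect on the notions below, and it also lets us attach several functions to one variable. We may thus assume that all cost functions are binary and that every variable appears in one of them.

### 2.2 Closures and Enforcing

A *box* $B=[l,u]$ is a product of intervals $[l_i,u_i]$ included in the initial domains. The *hull* of a set is the smallest box containing it. We write $B[i\leftarrow v]$ for the box $B$ with $x_i$ fixed to $v$. For a nonempty box, $x_i-x_j$ ranges over $R_{ij}(B)=[l_i-u_j,\,u_i-l_j]$. We define

$$m_{ij}(B)=\min_{t\in R_{ij}(B)}\varphi_{ij}(t),\qquad \mathrm{LB}(B)=\sum m_{ij}(B),\qquad S(B)=K-\mathrm{LB}(B),$$

where the sum has one term per cost function. We call $S(B)$ the *slack* of $B$.

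**Definition 2.2 (after Zytnicki et al., 2009)** *A bound $v\in\{l_i,u_i\}$ is supported in $B$ iff $\mathrm{LB}(B[i\leftarrow v])\le K$. A nonempty box is BAC$^\varnothing$ iff all its bounds are supported. It is BAC iff the same inequalities hold with each sum restricted to the cost functions involving $x_i$.*

This is the original definition, stated on boxes. Indeed, restrict the domains to $B$ and project each $m_{ij}(B)$ to $w_\varnothing$. The resulting WCN is BAC$^\varnothing$ exactly when $B$ is.

The minima $m_{ij}$ can only decrease when a box grows. Hence:

**(M)** If two boxes $C\subseteq B$ share a bound that is supported in $C$, then this bound is supported in $B$.

The *closure* is obtained by deleting unsupported bounds as long as there are some. By (M), it is the largest BAC$^\varnothing$ box, or is empty if there is none. The same holds for BAC.

**Definition 2.3** *An algorithm enforces BAC$^\varnothing$ (resp. BAC) iff it returns a box that contains all the solutions and is either empty or BAC$^\varnothing$ (resp. BAC).*

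The returned box is included in the closure. It is therefore empty whenever the closure is, and otherwise its lower bound is at least that of the closure. Enforcing BAC$^\varnothing$ also enforces BAC.

## 3. Hardness of the Closures

Although ramps have unit slopes, $q$ ramps sharing one budget perform a rounded division by $q$. We first show that sums of such divisions encode satisfiability.

**Lemma 3.1** *From a CNF formula $F$ with at most four literals per clause, one can compute in polynomial time integers $N\ge 1$ and $\sigma$ and a list of integer pairs $(q_g,r_g)$, with $q_g$ polynomially bounded and $0\le r_g\le q_g-2$, such that*

$$f(s)=\sigma+\sum_g\left\lfloor\frac{s+r_g}{q_g}\right\rfloor$$

*has the following properties:*

1. *$f(N)\ge0$, and $f(s)\le s$ for all $s\ge0$.*
2. *$F$ is satisfiable iff $f$ has a fixed point in $[0,N]$.*
3. *If the all-false assignment satisfies $F$, then $\sigma=0$, and $F$ has another model iff $f$ has a fixed point in $[1,N]$.*

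**Proof:** We may assume that $F$ has at least one clause and no empty or tautological clause. Associate the first primes with the variables of $F$, and let $\Pi$ be their product. An integer $V\in[0,\Pi-1]$ encodes the assignment in which a variable is true iff its prime does not divide $V$. By the Chinese remainder theorem, every assignment is encoded, and the all-false one only by $0$.

Whether $V$ falsifies a clause depends only on $V$ modulo the product $q$ of the primes of the clause. For each clause, list all the pairs $(a,q)$ such that $a\in[0,q-1]$ is a falsifying residue. Let $M$ be the length of this list, repeating a pair if needed so that $M\ge2$. Let $\nu(V)$ be the number of listed pairs with $V\equiv a\pmod q$.

For each listed pair, start from the identity $\sum_{r=0}^{q-1}\lfloor (V+r)/q\rfloor=V$ and replace the offset $r=(-a)\bmod q$ by $(-a-1)\bmod q$. The sum becomes

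$$V-[V\equiv a \ (\mathrm{mod}\ q)]+[a=0],$$

where brackets denote indicators. For each term $\lfloor(V+r)/q\rfloor$ of each modified sum, create the pair $(q_g,r_g)=(Mq,Mr)$. Let $-\sigma$ be the number of listed pairs with $a=0$, and let $N=M(\Pi-1)$.

With $V=\lfloor s/M\rfloor$, we have $\lfloor(s+Mr)/(Mq)\rfloor=\lfloor(V+r)/q\rfloor$, so $f(s)=MV-\nu(V)$. Thus $f(s)\le s$, with equality iff $M$ divides $s$ and $\nu(V)=0$. Moreover $f(N)\ge M(\Pi-2)\ge0$ and $\sigma=-\nu(0)$. The three properties follow. □

From now on, we write $C_g=\lfloor(N+r_g)/q_g\rfloor$. Note that $C_g\le N$.

**Proposition 3.2 (Hardness of the closures)** *On networks made only of ramps, deciding whether the closure is nonempty is NP-complete, for BAC and for BAC$^\varnothing$. For BAC$^\varnothing$, this holds even if the constraint graph is a disjoint union of stars. On such networks, computing the BAC$^\varnothing$ closure remains NP-hard when there is exactly one solution.*

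**Proof:** A consistent box is a certificate of nonemptiness, so both problems are in NP.

*The case of BAC$^\varnothing$.* For each $g$, create a variable $b_g\in[0,C_g]$. Attach to it the following ramps, each with its own fixed variable:

- one ramp $\max\{C_g-b_g,0\}$;
- $q_g-r_g$ ramps $\max\{b_g,0\}$;
- $r_g$ ramps $\max\{b_g-1,0\}$.

The cost of this star at $b_g=v$ is $c_g(v)=C_g-v+\max\{q_gv-r_g,0\}$, which is strictly increasing in $v$. Set $K=\sigma+\sum_gC_g=f(N)$.

In a box $[l,u]$, star $h$ contributes at least $C_h-u_h$ to $\mathrm{LB}$, with equality if $l_h=0$. So if the upper bounds are supported, then

$$\max\{q_gu_g-r_g,\,0\}\ \le\ s\quad\text{for all } g,\qquad\text{where } s=\sigma+\sum_hu_h. \tag{1}$$

Conversely, if (1) holds, then $[0,u]$ is BAC$^\varnothing$. Its upper bounds are supported by the same computation, and its lower bounds because $c_g$ is increasing. Its fixed variables are supported because these inequalities imply $\mathrm{LB}([0,u])\le K$.

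Condition (1) gives $0\le s\le f(N)\le N$ and $s\le f(s)$, so $s$ is a fixed point of $f$. Conversely, a fixed point $s\in[0,N]$ yields (1) with $u_g=\lfloor(s+r_g)/q_g\rfloor$. The closure is therefore nonempty iff $F$ is satisfiable.

For the last claim, take a 3-CNF formula and a new variable $y$. Add $\neg y$ to every clause, and add a clause $\neg z\vee y$ for every old variable $z$. The resulting formula $F$ has the all-false model, and has another model iff the original formula is satisfiable. Here $\sigma=0$, so $b=0$ is the only solution of the network. The closure is larger than this point iff $f$ has a fixed point in $[1,N]$.

*The case of BAC.* By property 1, $f$ has a fixed point in $[0,N]$ iff the system

$$q_gb_g\le r_g+s\ \ \text{(for all } g),\qquad s'\le\sigma+\sum_gb_g,\qquad s\le s'$$

has a solution with $b_g\in[0,C_g]$ and $s,s'\in[0,N]$. This system has one inequality $A_ix_i\le \gamma_i+\sum_{j\in J_i}x_j$ for each variable $x_i$, with $A_i\ge1$ polynomially bounded. We never have both $j\in J_i$ and $i\in J_j$. Let $O_i=\{h: i\in J_h\}$.

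For each $j\in J_i$, create the ramp $x_i-x_j+N$. Using fixed variables, also attach to $x_i$ a number $A_i+|O_i|$ of ramps $x_i$, and $|J_i|$ ramps $N-x_i$. All these expressions are nonnegative on the domains. In a box $[l,u]$, the BAC sum for $x_i=v$ is

$$A_iv-\sum_{j\in J_i}u_j+\sum_{h\in O_i}l_h+(2|J_i|+|O_i|)N.$$

Choose $K$ large enough that every number $K-\gamma_i-(2|J_i|+|O_i|)N$ is nonnegative, and add this number to one of the ramps $x_i$. The BAC condition becomes

$$A_iv+\sum_{h\in O_i}l_h\le \gamma_i+\sum_{j\in J_i}u_j.$$

Hence the upper corner of a BAC box solves the system. Conversely, if $u$ solves the system, then $[0,u]$ is BAC, the condition of each fixed variable being implied by that of its neighbor. □

A sum of ramps can be minimized in polynomial time (Ahuja, Hochbaum, & Orlin, 2003). On these networks, finding the result of local propagation is thus harder than finding an optimal solution, unless P = NP.

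## 4. Enforcing BAC$^\varnothing$ by Relaxing Cycles

We now enforce BAC$^\varnothing$ without following the deletions that define the closure. The algorithm proceeds by rounds. Throughout a round, $B=[l,u]$ is a fixed nonempty box with slack $S=S(B)\ge0$.

### 4.1 Penalties and Loads

Each cost function on $\{x_i,x_j\}$ defines two *arcs*, $j\to i$ and $i\to j$. The arc $a=j\to i$ has tail $j$ and head $i$. For $x\in B$, let

$$\pi_a(x)=\min\{\varphi_{ij}(t): l_i-u_j\le t\le x_i-x_j\}-m_{ij}(B).$$

More generally, a *penalty* on $a$ is a nonincreasing function of $x_i-x_j\in R_{ij}(B)$, with values in $\mathbb N$, that vanishes at the right end of $R_{ij}(B)$. The function $\pi_a$ is a penalty.

Given a penalty $\rho_a$ on each arc, the *in-load* of $x$ at $i$ is the sum of $\rho_a(x)$ over the arcs with head $i$. The *out-load* is the sum over the arcs with tail $i$. Each load has at most $e$ terms.

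**Lemma 4.1** *Every solution $x\in B$ satisfies $\sum_a\pi_a(x)\le S$.*

**Proof:** Let $t^*$ minimize $\varphi_{ij}$ on $R_{ij}(B)$. If $t^*\le x_i-x_j$, then $\pi_{j\to i}(x)=0$. Otherwise $\pi_{i\to j}(x)=0$. Each of these two penalties is at most $\varphi_{ij}(x_i-x_j)-m_{ij}(B)$, and so their sum is too. Summing over the cost functions gives the result. □

For an *allowance* $y_a\in\mathbb N$, the condition $\rho_a(x)\le y_a$ is a difference constraint $x_i-x_j\ge\lambda_a(y_a)$. For all the penalties used below, $\lambda_a(y_a)$ is found by scanning the pieces of $\varphi_{ij}$. Let $\Sigma(y)$ be the system made of these constraints and of $x\in B$.

Its graph $G(y)$ has the arcs $a$, with lengths $\lambda_a(y_a)$. It also has an origin $0$, with arcs $0\to h$ of length $l_h$ and $h\to0$ of length $-u_h$. We use the following standard facts (Dechter et al., 1991):

- $\Sigma(y)$ is satisfiable iff $G(y)$ has no cycle of positive length.
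- In that case, let $D_{gh}$ be the length of a longest path from $g$ to $h$. Then $(D_{0h})_h$ is the least point satisfying $\Sigma(y)$, and $(-D_{h0})_h$ is the greatest.

**Algorithm 1:** From a total budget to a budget at each variable.

```
Function Relax(B, ρ, T)
  Z ← ∅
  foreach variable x_h and each direction in {min, max} do
    y ← 0
    repeat T times
      if G(y) has a positive cycle then
        Q ← a simple positive cycle
      else
        Q ← a simple longest path from 0 to h (min) or from h to 0 (max)
      foreach arc a of Q not incident to 0 do y_a ← y_a + 1
    if G(y) has no positive cycle then
      add to Z the least (min) or greatest (max) point satisfying Σ(y)
  return Z
```

**Lemma 4.2** *For any penalties $\rho$ and any $T\in\mathbb N$, the set $Z\subseteq B$ returned by Algorithm 1 satisfies:*

1. *All the in-loads and out-loads of the points of $Z$ are at most $T$.*
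2. *The hull of $Z$ contains every $x\in B$ with $\sum_a\rho_a(x)\le T$.*

**Proof:** A simple path or cycle has at most one arc entering a given vertex, and at most one leaving it. After $T$ iterations, the allowances of the arcs entering a vertex thus sum to at most $T$, and so do those of the arcs leaving it. A point $z$ added to $Z$ satisfies $\rho_a(z)\le y_a$ for all $a$. This proves the first claim.

For the second claim, consider the run for $x_h$ in direction min. Suppose that it adds no point, or adds a point $z$ with $z_h>x_h$. In both cases, no point satisfying the final system has its $h$-th coordinate at most $x_h$. The same is true of every earlier system of the run, since these are tighter.

At each iteration, $Q$ is therefore a positive cycle or a path from $0$ to $h$ of length greater than $x_h$. Summing the constraints along $Q$ shows that $x$ violates one of them. Since $x\in B$, this constraint belongs to an arc $a$ not incident to $0$, and $\rho_a(x)>y_a$. So each iteration increases

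$$\Phi=\sum_a\min\{\rho_a(x),y_a\}$$

by at least one. At the end, $\Phi\ge T$ and $x$ still violates $\Sigma(y)$. Hence $\sum_a\rho_a(x)\ge\Phi+1>T$, a contradiction.

Thus $Z$ contains a point with $z_h\le x_h$. Direction max gives, in the same way, a point with $z_h\ge x_h$. □

### 4.2 From Loads to Supports

Loads are defined from $B$, whereas supports are needed in the smaller box that a round produces. We now show that a support can only be lost in this change if a measurable progress is made.

**Definition 4.3** *Let $\delta\ge1$ be an integer. A $\delta$-cell of $\varphi_{ij}$ is a maximal nonempty subset of a piece on which $\lfloor\varphi_{ij}/\delta\rfloor$ is constant. It is live in a box $C$ iff it contains some $t\in R_{ij}(C)$ with $\varphi_{ij}(t)\le m_{ij}(C)+S(C)$.*

The cells of $\varphi_{ij}$ and $\varphi_{ji}$ are identified by $t\mapsto-t$. We will use three properties of cells.

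- A cell is an interval on which the cost varies by at most $\delta-1$.
- At most $P(\lfloor S/\delta\rfloor+2)$ cells are live in $B$.
- A cell that is not live in $C$ is not live in any smaller box. Indeed, $m_{ij}(C)+S(C)$ is $K$ minus the minima of the other cost functions, so it cannot increase when $C$ shrinks.

**Definition 4.4** *Let $B'=[l',u']\subseteq B$. The bound $l'_i$ (resp. $u'_i$) is $\delta$-certified iff it is attained by a point $z\in B'$ whose in-load (resp. out-load) at $i$, for the penalties $\pi$ of $B$, is at most $S-e(\delta-1)$.*

**Lemma 4.5** *If every $\delta$-cell live in $B$ is live in $B'$, then every $\delta$-certified bound of $B'$ is supported in $B'$.*

**Proof:** Consider a lower bound $l'_i$, certified by $z$.

Take a cost function that does not involve $x_i$. The cell containing one of its minimizers in $B$ is live in $B$, hence in $B'$. Its minimum on $B'$ thus exceeds its minimum on $B$ by at most $\delta-1$.

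Now take a cost function on $\{x_i,x_j\}$, and let $t\le z_i-z_j$ attain the minimum that defines $\pi_{j\to i}(z)$. Since $\pi_{j\to i}(z)\le S$, the cell $I$ of $t$ is live in $B$, hence in $B'$. So $I$ meets $R_{ij}(B')$ and contains a point at least equal to $l'_i-u'_j$. It also contains $t\le z_i-z_j\le l'_i-l'_j$. Being an interval, $I$ meets $[l'_i-u'_j,\,l'_i-l'_j]=R_{ij}(B'[i\leftarrow l'_i])$. Therefore

$$m_{ij}(B'[i\leftarrow l'_i])\le m_{ij}(B)+\pi_{j\to i}(z)+\delta-1.$$

Summing over all the cost functions gives $\mathrm{LB}(B'[i\leftarrow l'_i])\le\mathrm{LB}(B)+S=K$.

For an upper bound, the same argument applies to the arcs $i\to j$ and to the intervals $R_{ji}(B'[i\leftarrow u'_i])=[l'_j-u'_i,\,u'_j-u'_i]$. □

**Definition 4.6** *A $\delta$-round from $B$ computes a box $B'\subseteq B$ that contains all the solutions lying in $B$. Unless $B'$ is empty, each of its bounds must be $\delta$-certified or supported in $B'$.*

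**Algorithm 2:** Algorithm enforcing BAC$^\varnothing$.

```
B ← the initial domains
while B ≠ ∅ and S(B) ≥ 0 do
  if B is BAC∅ then return B
  B ← the result of a round from B
return ∅
```

No solution is ever lost, and a box with negative slack contains none. So Algorithm 2 enforces BAC$^\varnothing$ if it terminates. By Lemma 4.5:

**(R)** Every $\delta$-round, except the last round of the execution, makes a live $\delta$-cell cease to be live, permanently.

Lemmas 4.1 and 4.2 show that taking the hull of Relax$(B,\pi,S)$ is a $1$-round. We call it the *basic round*.

**Proposition 4.7 (Piecewise constant costs)** *On a temporal WCN whose pieces are all constant, BAC$^\varnothing$ can be enforced with $O(n^2eP^2)$ arithmetic operations on integers of polynomial bit length, whatever $d$ and $k$.*

**Proof:** We use basic rounds. The $1$-cells are the pieces, so there are at most $P+1$ rounds by (R).

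The steps of all the penalties $\pi_a$ are listed with $O(P)$ operations. In each of the $2n$ runs of Relax, the lengths $\lambda_a(y_a)$ change at most $2P$ times in total, since a change moves a length to another piece on its left. As long as no length changes, the same $Q$ can be used again. These iterations are performed together, by raising the allowances of $Q$ by the least amount that changes a length or completes the $S$ iterations. A run thus needs $O(P)$ calls to the Bellman–Ford algorithm, each using $O(ne)$ operations. □

**Example 4.8** Take six variables with a common domain of at least four values, forming two disjoint triangles. Each triangle has the three soft precedences $x<y$, $y<z$ and $z<x$, with violation cost $1$. Let $k=2$ and $w_\varnothing=0$. The network is already BAC$^\varnothing$, since each bound forces only one violation. Here $S=1$, and the only iteration of each run of Relax relaxes one triangle. The other triangle remains a positive cycle, so $Z$ is empty. A basic round thus detects an inconsistency that the closure misses.

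## 5. Piecewise Linear Cost Functions

With nonzero slopes there may be exponentially many $1$-cells, and basic rounds can be as slow as ordinary propagation.

**Example 5.1** Attach the ramps $x$ and $k-x$ to a variable $x\in[0,k]$. Every value costs $k$, but a basic round removes only one value at each end of the domain. Rounding the costs down does not help, because a loss of one unit already hides the inconsistency.

We show that this need for exactness concerns at most two bounds at a time. If $S<16e^2$, we use a basic round, which then takes polynomial time, and we set $\delta=1$. Otherwise, let $\delta$ be the largest power of two not exceeding $S/(8e^2)$, and put

$$\rho_a=\lfloor\pi_a/\delta\rfloor,\qquad T=\lfloor S/\delta\rfloor,\qquad\text{so that}\quad 8e^2\le T<16e^2.$$

By Lemma 4.1, every solution $x\in B$ satisfies $\sum_a\rho_a(x)\le T$.

A load for $\rho$ is *small* if it is at most $T-2e$. The corresponding load for $\pi$ is then at most

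$$\delta(T-2e)+e(\delta-1)\le S-e(\delta-1).$$

Small loads are therefore sufficient to $\delta$-certify bounds.

Two arcs are *independent* if they have different heads and different tails. An arc $a$ is *heavy* for $x$ if $\rho_a(x)\ge2e$. A solution in $B$ is *spread* if it has two independent heavy arcs, and *concentrated* otherwise.

### 5.1 Spread Solutions

**Lemma 5.2** *One can compute in polynomial time a set $Z^*\subseteq B$ of points with only small loads, whose hull contains every spread solution.*

**Proof:** For each pair of independent arcs, define $\rho'_a=\max\{\rho_a-2e,0\}$ on these two arcs and $\rho'_a=\rho_a$ on the others. Call Relax$(B,\rho',T-4e)$, and let $Z^*$ be the union of the results. This takes polynomial time because $T<16e^2$.

A solution for which both arcs are heavy has a total $\rho'$-penalty of at most $T-4e$. By Lemma 4.2, it lies in the hull of the returned points, and these points have $\rho'$-loads of at most $T-4e$. By independence, each load involves at most one of the two arcs. So the $\rho$-loads are at most $T-2e$. □

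### 5.2 Concentrated Solutions

For an arc $a=j\to i$, let $\Sigma_a$ be the system $\Sigma(y)$ for the penalties $\rho$ and the following allowances:

- $T$ on $a$;
- $\lfloor T/2\rfloor$ on the other arcs with head $i$ or tail $j$;
- $2e$ on the arcs independent of $a$.

**Lemma 5.3** *Every concentrated solution satisfies some $\Sigma_a$. If a point satisfies $\Sigma_{j\to i}$, then all its loads are small, except possibly its in-load at $i$ and its out-load at $j$.*

**Proof:** Given a concentrated solution $x$, choose an arc $a$ maximizing $\rho_a(x)$. The total penalty is at most $T$, so $\rho_a(x)\le T$ and every other arc has a penalty of at most $\lfloor T/2\rfloor$. No arc independent of $a$ is heavy, since otherwise $a$ would be heavy too and $x$ would be spread. Thus $x$ satisfies $\Sigma_a$.

For $h\ne i$, at most one arc with head $h$ has tail $j$, and the others are independent of $j\to i$. The in-load at $h$ is thus at most $T/2+2e^2$. This is at most $T-2e$ because $T\ge8e^2$. Out-loads at $h\ne j$ are symmetric. □

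The two remaining bounds are treated with the exact costs. For integers $p\in[l_i,u_i]$ and $q\in[l_j,u_j]$, let $C_a(p,q)$ be the hull of the points that satisfy $\Sigma_a$, $x_i\ge p$ and $x_j\le q$. These points are closed under coordinatewise minimum and maximum. So if the box is nonempty, its lower and upper corners both satisfy $\Sigma_a$.

We call $C_a(p,q)$ *valid* if it is nonempty and if its lower bound for $x_i$ and its upper bound for $x_j$ are supported in it. Let $H_a$ be the hull of all the valid boxes $C_a(p,q)$.

**Lemma 5.4** *$H_a$ contains every solution that satisfies $\Sigma_a$, and it can be computed in polynomial time.*

**Proof:** Let $x$ be such a solution and let $C=C_a(x_i,x_j)$. Then $x\in C$, and the two bounds to be tested are $x_i$ and $x_j$. Fixing either of them gives a box containing $x$, so its $\mathrm{LB}$ is at most the cost of $x$, which is at most $K$. Hence $C$ is valid and $x\in H_a$.

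We turn to the computation. If $\Sigma_a$ is unsatisfiable, then $H_a$ is empty. Otherwise, compute the longest path lengths $D$ in its graph, and put

$$L_h=\max\{D_{0h},\ p+D_{ih}\},\qquad U_h=\min\{-D_{h0},\ q-D_{hj}\}.$$

Every point satisfying $\Sigma_a$, $x_i\ge p$ and $x_j\le q$ lies between $L$ and $U$. By the triangle inequality for $D$, both $L$ and $U$ satisfy the constraints between variables. Moreover, $L$ satisfies all the lower bound constraints and $U$ all the upper bound constraints. Consequently $C_a(p,q)=[L,U]$ if $L\le U$, and $C_a(p,q)$ is empty otherwise.

Consider three sets of affine forms in $(p,q)$, all with integer coefficients:

- $\mathcal A$ contains the $4n$ forms appearing in the definitions of $L$ and $U$.
- $\mathcal T$ contains the differences of two forms of $\mathcal A$, and the endpoints of all the pieces as constant forms.
- $\mathcal C$ contains the forms $\alpha\theta+\beta$, where $\theta\in\mathcal T$ and $\alpha,\beta$ are the coefficients of a piece.

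For any two of these forms whose difference is not constant, draw the line on which they are equal. There are polynomially many lines. They partition the plane into polynomially many faces (open regions, open edges and vertices), which can be enumerated in polynomial time. On a face, every comparison between two forms has a fixed outcome.

Fix a face and consider its integer points. Each $L_h$ and each $U_h$ coincides with a fixed form of $\mathcal A$, and the test $L\le U$ has a fixed outcome. Discard the face if this test fails.

In $[L,U][i\leftarrow L_i]$ and in $[L,U][j\leftarrow U_j]$, the argument of each cost function ranges over an interval whose endpoints are fixed forms of $\mathcal T$. The minimum of the function is attained at one of these endpoints or at an endpoint of a piece lying between them. The face determines these candidates, the piece containing each of them, and which one is cheapest. Each minimum therefore coincides with a fixed form of $\mathcal C$.

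On the face, validity is thus expressed by two linear inequalities. Minimizing $L_h$, or maximizing $U_h$, over the valid pairs of the face is an integer linear program in two bounded variables. Its strict inequalities can be made non-strict by integrality. Integer linear programs with a fixed number of variables are solvable in polynomial time (Lenstra, 1983). The extreme values over all the faces are the bounds of $H_a$. □

### 5.3 The Complete Algorithm

We can now prove the main result.

**Proposition 5.5 (Polynomial time enforcing)** *On every temporal WCN in the sense of Definition 2.1, BAC$^\varnothing$ can be enforced deterministically in time polynomial in the binary size of the input.*

**Proof:** When $S\ge16e^2$, let $B'$ be the hull of $Z^*$ and of all the boxes $H_a$. By Lemmas 5.2, 5.3 and 5.4, $B'$ is computed in polynomial time and contains every solution in $B$. We check that this is a $\delta$-round.

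If $B'$ is nonempty, each lower bound $l'_h$ is attained by a point of $Z^*$ or by the lower corner of a valid box $C=C_{j\to i}(p,q)\subseteq B'$. There are three cases:

- It is attained by a point of $Z^*$. This point has small loads, so the bound is $\delta$-certified.
- It is attained by the lower corner of $C$, and $h\ne i$. This corner satisfies $\Sigma_{j\to i}$, so its in-load at $h$ is small by Lemma 5.3. The bound is $\delta$-certified.
- It is attained by the lower corner of $C$, and $h=i$. The bound is supported in $C$ by validity, hence in $B'$ by (M).

Upper bounds are treated in the same way, with upper corners, out-loads, and $j$ in place of $i$.

It remains to count the rounds of Algorithm 2. The slack never increases, so neither does $\delta$, which takes at most $1+\log_2k$ values. Each round has $\lfloor S/\delta\rfloor<16e^2$, so it starts with at most $P(16e^2+1)$ live $\delta$-cells. By (R), there are $O(Pe^2)$ rounds for each value of $\delta$, and $O(Pe^2(1+\log k))$ rounds in total. All the boxes lie within the initial domains, so bit lengths do not grow from one round to the next. □

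## 6. Limits of the Result

Definition 2.1 requires differences of variables and integer slopes. Neither requirement can be dropped from Proposition 5.5, unless P = NP.

**Proposition 6.1** *Enforcing BAC or BAC$^\varnothing$ is NP-hard if either of the following is allowed:*

1. *hard constraints $\alpha x_i-\beta x_j\ge\gamma$ with arbitrary integers $\alpha,\beta\ge0$ and $\gamma$;*
2. *rounded ramps $\lceil\max\{x_i-x_j+c,0\}/q\rceil$, given by $c$ and $q$.*

**Proof:** In both cases, we exhibit hard instances on which any consistent box contains a solution. The output of an enforcing algorithm is then nonempty iff the instance has a solution.

The first case is the argument of Bordeaux, Katsirelos, Narodytska, and Vardi (2011). A support of $u_j$ implies $\alpha u_i-\beta u_j\ge\gamma$, so the upper corner is a solution. The integer feasibility of such systems is NP-complete (Lagarias, 1985).

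For the second case, take the data of Lemma 3.1 and a single non-fixed variable $s\in[0,N]$. Attach to it the ramp $s$ and, for each $g$, the rounded ramp

$$\left\lceil\frac{\max\{q_gC_g-r_g-s,\,0\}}{q_g}\right\rceil=C_g-\left\lfloor\frac{s+r_g}{q_g}\right\rfloor .$$

With $K=f(N)$, the total cost is $K+s-f(s)$. The solutions are thus the fixed points of $f$ in $[0,N]$. Every cost function involves $s$, and all the other variables are fixed, so a bound of $s$ in a consistent box is a solution. □

A rounded ramp can still be listed as at most $k+1$ constant pieces. Proposition 4.7 then gives a number of operations polynomial in $k$ and independent of $d$.

## 7. Other Related Works

The closest work is that of Bordeaux et al. (2011), on crisp constraints. They prove that deciding the nonemptiness of the bounds propagation fixpoint is NP-complete for binary linear inequalities, and polynomial when all coefficients are unit. Proposition 3.2 shows that unit coefficients no longer help once the constraints are soft. On their hard instances, the fixpoint decides satisfiability, so no stronger filtering can avoid the hardness. Proposition 5.5 shows that temporal WCNs behave differently.

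The encoding of assignments by residues in Lemma 3.1 goes back to Stockmeyer and Meyer (1973). The idea of making a sum of rounded terms with total slope close to one hard to analyze comes from real-time scheduling (Eisenbrand & Rothvoß, 2008; Ekberg & Yi, 2015).

The counting argument of Lemma 4.2 is a local ratio argument (Bar-Yehuda & Even, 1985). Crisp conflicts have been used in a similar way to build lower bounds, for Max-CSP (Régin, Petit, Bessière, & Puget, 2001) and in virtual arc consistency (Cooper, de Givry, Sànchez, Schiex, & Zytnicki, 2008). Our use differs in that, when the conflicts fail to exhaust the budget, the relaxed system supplies the supports.

Total and per-vertex budgets were compared for path interdiction by Khachiyan et al. (2008). With nonnegative lengths, the per-vertex problem is polynomial and the total one is NP-hard. Lemma 4.2 solves neither of the two analogous problems. It finds bounds lying between their answers, with lengths of any sign.

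Temporal networks with preferences were studied by Khatib, Morris, Morris, and Rossi (2001). Their tractable case combines preferences by taking the worst one and restricts their shape. Here costs are added and their shape is free, but we only filter the network.

## 8. Conclusions and Future Work

On temporal WCNs with integer piecewise linear costs, BAC$^\varnothing$ can be enforced in time polynomial in the bit length of the domains and costs. This holds although computing the closure and solving the network are both NP-hard. The box we compute lies between the closure and the set of solutions. Unlike the closure, it is not canonical, since it may depend on the cycles and paths that are chosen.

These results are theoretical, and we have not implemented the algorithms. The algorithm of Proposition 4.7 needs only longest path computations and would be the first to test inside branch-and-bound. The polynomial of Proposition 5.5 has a high degree, which we did not try to reduce.

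We leave open the case of cost functions of sums $x_i+x_j$. A conflict may then pass through a variable twice, once with each sign, and the counting of Lemma 4.2 loses a factor of two.
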